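# When Finitely Many Subspaces Make Distributionally Robust Optimization Exact

Claude

*Autonomous unpublished manuscript*

**Abstract.** The principal component approximation of moment-based distributionally robust optimization (DRO) enforces large matrix inequalities on a single low-dimensional subspace, which generally changes the optimal value. We ask whether finitely many subspaces, chosen without knowledge of the cost, can remove the error entirely. We consider piecewise linear convex costs in $m$ uncertain parameters with a known mean, a convex support, and an upper bound on the covariance. We show that, with high probability, $O(m^2\log(m_1+1))$ random subspaces of dimension $2m_1+1$ perform at least as well as every subspace of dimension $m_1$. They are exact for all such costs if the support has squared Mahalanobis radius at most $m_1$. We then identify the smallest dimension that works. Let $\nu$ be the largest number of independent directions in which one admissible distribution attains the covariance bound. For bounded supports, finitely many affine subspaces of dimension $\nu$ give an exact reformulation with matrix inequalities of size $\nu+1$. For polytopes, outside at most $m$ scalings of the covariance bound, no semidefinite formulation that is exact for all such costs uses smaller matrices. For a Euclidean ball, $\nu$ is determined by the trailing principal components.

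**Key words.** distributionally robust optimization, principal component analysis, semidefinite programming, random subspaces, semidefinite extension degree

**AMS subject classifications.** 90C15, 90C22, 90C59

## 1. Introduction

Distributionally robust optimization (DRO) evaluates a decision under the least favorable distribution in an ambiguity set. A standard ambiguity set specifies the support, the mean, and an upper bound on the covariance of $m$ uncertain parameters. If the cost is a maximum of $K$ affine functions, duality gives a semidefinite program (SDP) with $K$ linear matrix inequalities (LMIs) of size $m+1$ [10]. Natarajan and Teo [16] obtained smaller exact programs for structured moment problems.

Cheng et al. [7] used principal component analysis (PCA) to reduce the LMIs to size $m_1+1$, where $m_1$ is the number of retained components. The result is a relaxation. Cheramin et al. [8] developed further inner and outer approximations. Jiang et al. [15] made the subspace a decision variable and showed that the matrix multiplier can be taken to have rank at most $K$. Their reduced problems are nonconvex, and their route to exactness depends on the cost and on the number of its pieces.

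The PCA approximation can be read as enforcing each LMI on one subspace. This suggests a question that, to our knowledge, has not been studied. *If the LMIs are enforced on several subspaces at once, can a finite family be exact for every cost, and how small can its members be?*

Known results on the positive semidefinite cone point toward a negative answer. Restrictions to small subspaces are a familiar way to approximate this cone [1, 4]. However, Fawzi [11] and Averkov [2] showed that it has no exact description by smaller LMIs, and Song and Parrilo [20] showed that even a good approximation can require superpolynomially many. Sampling constraints, in turn, ordinarily gives only approximate feasibility [9]. The closest positive result that we know is due to Scheiderer [19], who proved that Nash-smooth hyperbolicity cones have descriptions by LMIs of size two.

We show that exactness is nevertheless possible. If a distribution leaves part of the covariance bound unused, that part can be spent on spreading its mass onto the chosen subspaces. Only the directions in which the bound is attained prevent this, so their number determines the required dimension.

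Our contributions, all for piecewise linear convex costs, are as follows.

1. With high probability, $O(m^2\log(m_1+1))$ random subspaces of dimension $2m_1+1$ give one convex relaxation that dominates every $m_1$-dimensional subspace approximation. The implied constant is absolute. The relaxation is exact, for any number of pieces, when the support has squared Mahalanobis radius at most $m_1$ (Theorem 2.4).
2. For every bounded convex support, finitely many affine subspaces of dimension $\nu$ are exact, where $\nu$ is the largest number of directions in which the covariance bound can be attained simultaneously (Theorem 3.3). The same argument describes every compact spectrahedron of corank at most $h$ by LMIs of size $h+1$ (Corollary 3.2).
3. We prove a lower bound for arbitrary semidefinite formulations (Theorem 3.5). For polytopes it equals $\nu+1$, except at no more than $m$ scalings of the covariance bound. We compute the optimal size for balls and budgeted supports, away from such critical values.

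These results concern the size and number of the LMIs. Our formulations still contain an $m\times m$ matrix variable, and we make no claim about running time.

Section 2 introduces the approximation and analyzes random subspaces. Section 3 determines the smallest LMI size. Section 4 gives examples, and section 5 concludes.

## 2. Approximation of DRO problems by several subspaces

We write $A\bullet B=\operatorname{tr}(A^\top B)$ and $|\cdot|$ for the Euclidean norm. The letter $c$ denotes a sufficiently large absolute constant. A Gaussian matrix has independent standard normal entries.

### 2.1. SDP reformulation

We consider the problem

$$\underset{x\in X}{\text{minimize}}\ \ \Phi(x):=\sup_{F\in\mathcal D}\mathbf E_F f(x,\xi),\qquad f(x,\xi)=\max_{1\le k\le K}\{y_k^0(x)+y_k(x)^\top\xi\},\tag{2.1}$$

where $X$ is convex and $y_k^0,y_k$ are affine. A *cost* always means a function of this form, with $K$ arbitrary.

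**Assumption 1.** The set $\mathcal D$ consists of the distributions on $\mathcal S\subseteq\mathbb R^m$ with mean $\mu$ and covariance at most $\Sigma$ in the semidefinite order. The support $\mathcal S$ is closed and convex, $\mu\in\operatorname{int}\mathcal S$, and $\Sigma\succ0$.

This assumption holds throughout. Let $\Sigma=U\Lambda U^\top$, with the eigenvalues in decreasing order. As in [7], we substitute $\mu+U\Lambda^{1/2}\xi$ for $\xi$. In sections 2 and 3 we therefore take $\mu=0$ and $\Sigma=I$. The coordinates are then the standardized principal components, and $|\xi|$ is the Mahalanobis distance from the mean. We put $C_F=\mathbf E_F[\xi\xi^\top]$.

Let $\sigma_{\mathcal S}(u)=\sup_{\xi\in\mathcal S}u^\top\xi$, and define

$$M_k=\begin{bmatrix}s-y_k^0(x)-\tau_k&\frac12(q-y_k(x)+u_k)^\top\\[2pt] \frac12(q-y_k(x)+u_k)&Q\end{bmatrix}.$$

The following reformulation is standard.

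**Theorem 2.1** ([7, 10]). *For every $x$,*

$$\Phi(x)=\inf_{s,q,Q,u,\tau}\{s+\operatorname{tr}Q:\ M_k\succeq0,\ \ \tau_k\ge\sigma_{\mathcal S}(u_k)\ \ \forall k\}.\tag{2.2}$$

*Proof.* By [7, Theorem 2.1], $\Phi(x)$ is the infimum of $s+\operatorname{tr}Q$ subject to $Q\succeq0$ and the nonnegativity on $\mathcal S$ of

$$g_k(\xi)=s+q^\top\xi+\xi^\top Q\xi-y_k^0(x)-y_k(x)^\top\xi,\qquad k=1,\dots,K.$$

Each $g_k$ is finite and convex. By Fenchel duality, it is nonnegative on $\mathcal S$ exactly when $g_k(\xi)+u_k^\top\xi-\tau_k\ge0$ on $\mathbb R^m$ for some $u_k$ and some $\tau_k\ge\sigma_{\mathcal S}(u_k)$. This is the condition $M_k\succeq0$. ∎

The support constraints $\tau_k\ge\sigma_{\mathcal S}(u_k)$ are polyhedral when $\mathcal S$ is a polyhedron. They are second-order cone constraints when $\mathcal S$ is an ellipsoid.

### 2.2. Restriction to finitely many subspaces

Let $\mathcal G=(G_1,\dots,G_N)$ be a family of $(m+1)\times(r+1)$ matrices. We say that a symmetric matrix $B$ *passes* $\mathcal G$ if $G_j^\top BG_j\succeq0$ for all $j$. Define

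$$\Phi_{\mathcal G}(x)=\inf_{s,q,Q,u,\tau}\left\{s+\operatorname{tr}Q:\ \begin{array}{l}M_k\text{ passes }\mathcal G,\ \ \tau_k\ge\sigma_{\mathcal S}(u_k)\ \ \forall k,\\ Q=Q^\top,\ \ Q_{ii}\ge0\ \ \forall i\end{array}\right\}.\tag{2.3}$$

This problem is jointly convex in $x$ and the multipliers. Apart from the support constraints and scalar inequalities, it has $KN$ LMIs of size $r+1$. It relaxes (2.2), so $\Phi_{\mathcal G}\le\Phi$. We call $\mathcal G$ *exact* if $\Phi_{\mathcal G}(x)=\Phi(x)$ for every cost and every $x$. An exact family preserves both the optimal value and the optimal decisions.

Suppose that $G_j$ has full column rank and a nonzero first row. Then $G_j^\top M_kG_j\succeq0$ says that the quadratic function $(1;\xi)^\top M_k(1;\xi)$ is nonnegative on the $r$-dimensional affine subspace $\{\xi:(1;\xi)\in\operatorname{range}G_j\}$. If $N=1$ and $G_1$ consists of the first $m_1+1$ columns of the identity, (2.3) is the PCA approximation of [7].

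We will use one consequence of the support constraints. If $\xi\in\mathcal S$ and piece $k$ attains $f(x,\xi)$, then $u_k^\top\xi\le\tau_k$, and hence

$$(1;\xi)^\top M_k(1;\xi)\le s+q^\top\xi+\xi^\top Q\xi-f(x,\xi).\tag{2.4}$$

### 2.3. Random restrictions of matrices

We need two probabilistic facts. The first is a standard fourth-moment estimate; see [14] for related bounds.

**Lemma 2.2.** *If $Y$ is a polynomial of degree at most two in a Gaussian vector, then $\mathbf P(Y\le\mathbf EY)\ge1/60$.*

*Proof.* We may assume $\mathbf EY=0$ and $\mathbf EY^2=1$. After diagonalization, $Y$ is a sum of independent terms $a_i(g_i^2-1)+b_ig_i$, with $g_i$ standard normal. Such a term has variance $2a_i^2+b_i^2$ and fourth cumulant $48a_i^4+48a_i^2b_i^2\le12(2a_i^2+b_i^2)^2$. Therefore $\mathbf EY^4\le15$, and Hölder's inequality gives $\mathbf E|Y|\ge15^{-1/2}$. Finally, $\mathbf E|Y|=2\mathbf E\max\{-Y,0\}\le2\mathbf P(Y<0)^{1/2}$. ∎

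The second fact is the usual argument for constraint sampling, as in [9].

**Lemma 2.3.** *Let $\mathcal B$ be a set of symmetric $n\times n$ matrices, and let $\varepsilon,\beta\in(0,1)$. Suppose that a random $n\times d$ matrix $G$ satisfies $\mathbf P(G^\top BG\not\succeq0)\ge\varepsilon$ for every $B\in\mathcal B$. If $\mathcal G$ consists of*

$$N\ge c\,\varepsilon^{-1}\big(n^2\log(d+1)\log(2/\varepsilon)+\log(1/\beta)\big)$$

*independent copies of $G$, then with probability at least $1-\beta$ no member of $\mathcal B$ passes $\mathcal G$.*

*Proof.* A symmetric $d\times d$ matrix is positive semidefinite exactly when the $d$ elementary symmetric functions of its eigenvalues are nonnegative. The sets $\{G:G^\top BG\not\succeq0\}$ are thus defined by $d$ polynomial inequalities of degree at most $3d$, with $n(n+1)/2$ real parameters. By [12, Theorem 2.2], their VC dimension is $V\le n(n+1)\log_2(24ed^2)$.

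The $\varepsilon$-net theorem [5] states that $O(\varepsilon^{-1}(V\log(2/\varepsilon)+\log(2/\beta)))$ independent samples meet every set of probability at least $\varepsilon$ in such a class, with probability at least $1-\beta$. ∎

A single Gaussian restriction is used in [17] to detect matrices that are far from positive semidefinite. We will instead need to detect every matrix that could lower the optimal value, however slightly.

### 2.4. Quality of random subspaces

For an integer $m_1\ge1$, let

$$\Psi_{m_1}(x)=\sup\{\mathbf E_Ff(x,\xi):F\in\mathcal D,\ \operatorname{tr}C_F\le m_1\}.$$

These distributions may have the total variance of $m_1$ standardized components, spread over any number of directions.

**Theorem 2.4.** *Let $r=2m_1+1\le m$, $\beta\in(0,1)$, and $N\ge c(m^2\log r+\log(1/\beta))$. Let $G_j=\operatorname{diag}(1,\Gamma_j)$, where the $\Gamma_j$ are independent $m\times r$ Gaussian matrices. With probability at least $1-\beta$,*

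$$\Psi_{m_1}(x)\le\Phi_{\mathcal G}(x)\le\Phi(x)\tag{2.5}$$

*holds simultaneously for all supports, costs, and decisions. On this event the following statements hold.*

1. *$\Phi_{\mathcal G}$ is at least the worst-case expectation over distributions in $\mathcal D$ supported on any $m_1$-dimensional linear subspace.*
2. *If $|\xi|^2\le m_1$ on $\mathcal S$, then $\mathcal G$ is exact.*
3. *For any support, $\Phi_{\mathcal G}=\Phi$ for costs with $K\le m_1+1$ pieces.*

*Proof.* Let $\mathcal L$ be the set of matrices

$$vv^\top+\operatorname{diag}(0,I-C),$$

where $v=(v_0;z)\in\mathbb R\times\mathbb R^m$, $|z|^2\le m_1$, $0\preceq C\preceq I$, and $\operatorname{tr}C\le m_1$. We first show that, for $G=\operatorname{diag}(1,\Gamma)$ with $\Gamma$ Gaussian,

$$B\bullet L<0\text{ for some }L\in\mathcal L\quad\Longrightarrow\quad\mathbf P(G^\top BG\not\succeq0)\ge1/3600.\tag{2.6}$$

The extreme points of the set of admissible $C$ are the orthogonal projections of rank at most $m_1$. We may therefore assume that $C$ is such a projection. Put $H=\operatorname{range}C+\operatorname{span}\{z\}$, let $h=\dim H\le m_1+1$, and let $P$ be the projection onto $H^\perp$. Then $I-C=P+ee^\top$ for some $e\in H$ with $|e|\le1$.

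The matrix $L$ is the convex combination, with weights $m_1/(m_1+1)$ and $1/(m_1+1)$, of

$$\tfrac{m_1+1}{m_1}vv^\top+\operatorname{diag}(0,P)\qquad\text{and}\qquad(m_1+1)(0;e)(0;e)^\top+\operatorname{diag}(0,P).$$

One of these has negative inner product with $B$. After renaming $v=(v_0;z)$, we obtain

$$B\bullet\big(vv^\top+\operatorname{diag}(0,P)\big)<0,\qquad z\in H,\qquad|z|^2\le m_1+1.\tag{2.7}$$

We next seek a unit vector $a\in\mathbb R^r$ with $(I-P)\Gamma a=z$. If $z=0$, one exists because $r>h$. Otherwise, take an orthonormal basis of $H$ beginning with $z/|z|$, and let $\gamma_1,\dots,\gamma_h\in\mathbb R^r$ be the corresponding rows of $\Gamma$. We need $\gamma_1^\top a=|z|$ and $a\perp\gamma_2,\dots,\gamma_h$.

The orthogonal complement of $\gamma_2,\dots,\gamma_h$ almost surely has dimension $r-h+1\ge m_1+1\ge2$. The projection of $\gamma_1$ onto it has a chi-square squared length with mean $r-h+1\ge|z|^2$. By Lemma 2.2, applied to the negative of this variable, the length is at least $|z|$ with probability at least $1/60$. In that case $a$ exists, because the unit sphere of the complement is connected.

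Condition on a value of $(I-P)\Gamma$ for which $a$ exists, and fix such an $a$. Since $P\Gamma$ is independent of $(I-P)\Gamma$, the vector $\Gamma a$ has conditional law $\mathcal N(z,P)$. Thus $w=(v_0;\Gamma a)$ lies in the range of $G$ and has second moment matrix $vv^\top+\operatorname{diag}(0,P)$. By (2.7) and Lemma 2.2, $w^\top Bw<0$ with conditional probability at least $1/60$. This proves (2.6).

By Lemma 2.3, with probability at least $1-\beta$,

$$B\text{ passes }\mathcal G\quad\Longrightarrow\quad B\bullet L\ge0\quad\forall L\in\mathcal L.\tag{2.8}$$

This event does not involve the support or the cost. Assume that it occurs. Take a feasible point of (2.3) and a distribution $F\in\mathcal D$ with $\operatorname{tr}C_F\le m_1$. Applying (2.8) to $M_k$ with $C=C_F$ and $v=0$ gives $Q\bullet(I-C_F)\ge0$. Applying it with $v=\sqrt{m_1}\,(1;\xi)/|\xi|$ gives

$$(1;\xi)^\top M_k(1;\xi)+\frac{|\xi|^2}{m_1}\,Q\bullet(I-C_F)\ge0,$$

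and this extends to $\xi=0$ by continuity. We combine it with (2.4) and take expectations:

$$\mathbf E_Ff(x,\xi)\le s+Q\bullet C_F+\frac{\operatorname{tr}C_F}{m_1}\,Q\bullet(I-C_F)\le s+\operatorname{tr}Q.$$

This proves (2.5).

Statement 1 follows from $\operatorname{tr}C_F\le\operatorname{rank}C_F$, and statement 2 from $\operatorname{tr}C_F=\mathbf E_F|\xi|^2$. For statement 3, replace $\xi$ by its conditional expectation given the first maximizing piece. This preserves membership in $\mathcal D$ and does not decrease the expected cost. The new distribution has mean zero and at most $K$ atoms, so its covariance has rank at most $K-1$. ∎

*Remark 1.* The probability in (2.6) does not deteriorate as $B\bullet L$ approaches zero. This is why a finite sample leaves no residual error, even though matrices that pass $\mathcal G$ need not be positive semidefinite.

## 3. Exact reformulations with the smallest matrices

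We call $\dim\ker(I-C_F)$ the *saturation* of $F$. In the original coordinates it equals $\dim\ker(\Sigma-\operatorname{Cov}F)$, the number of independent directions in which $F$ attains the variance bound. Define

$$\nu=\max_{F\in\mathcal D}\dim\ker(I-C_F),\qquad\nu^\circ=\max_{F\in\mathcal D,\ F(\operatorname{int}\mathcal S)=1}\dim\ker(I-C_F).$$

To compare arbitrary formulations, we say that a set has a *description of order $d\ge1$* if it is a projection of the solution set of finitely many LMIs of size at most $d$. The least such $d$ is essentially the semidefinite extension degree of [2]. Polyhedra have descriptions of order one, and second-order cones have descriptions of order two.

The function to be represented is the worst-case expectation as a function of the cost coefficients $a\in\mathbb R^K$ and $Y=[y_1,\dots,y_K]$:

$$W_K(a,Y)=\sup_{F\in\mathcal D}\mathbf E_F\max_k\{a_k+y_k^\top\xi\}.$$

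A *formulation of order $d$* is a set $\Pi$ with a description of order $d$ such that $W_K(a,Y)=\inf\{t:(a,Y,t)\in\Pi\}$ for all $(a,Y)$. It may have any finite number of constraints and auxiliary variables. Let $d^*$ be the least $d$ for which every $W_K$ has a formulation of order $d$.

### 3.1. Upper bound

We begin with a result about matrices that have few small eigenvalues.

**Proposition 3.1.** *Let $1\le d\le n$, $\delta\in(0,1]$, $\Delta\ge1$, and $\beta\in(0,1)$. Let $\mathcal L$ consist of the $n\times n$ matrices $L\succeq0$ that satisfy $\|L-I\|_{\mathrm F}\le\Delta$ and have at most $d-1$ eigenvalues below $\delta$. Let $\mathcal G$ consist of*

$$N\ge\exp(c\Delta^2/\delta)\big(n^2\log(d+1)+\log(1/\beta)\big)$$

*independent $n\times d$ Gaussian matrices. With probability at least $1-\beta$, every $B$ that passes $\mathcal G$ satisfies $B\bullet L\ge0$ for all $L\in\mathcal L$.*

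*Proof.* Suppose that $B\bullet L<0$ for some $L\in\mathcal L$. With the eigenvectors of $L$ fixed, $B\bullet L$ is linear in the eigenvalues. We can therefore move each eigenvalue in $[0,\delta)$ to $0$ or to $\delta$ without increasing this inner product. The resulting matrix $L'$ has a kernel $H$ of dimension at most $d-1$. Its nonzero eigenvalues satisfy $l_i\ge\delta$ and $\sum_i(l_i-1)^2\le\Delta^2$.

Let $P$ be the projection onto $H^\perp$. The relative entropy of $\mathcal N(0,L')$ with respect to $\mathcal N(0,P)$ is

$$\frac12\sum_i(l_i-1-\log l_i)\le\frac12\sum_i\frac{(l_i-1)^2}{l_i}\le\frac{\Delta^2}{2\delta}.$$

Let $p'$ and $p$ be the probabilities of $\{w:w^\top Bw<0\}$ under these two laws, respectively. Lemma 2.2 gives $p'\ge1/60$. By the data processing inequality, the relative entropy is at least $p'\log(1/p)-\log2$. Hence

$$p\ge\varepsilon:=2^{-60}\exp(-30\Delta^2/\delta).$$

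Let $G$ be an $n\times d$ Gaussian matrix, and condition on $(I-P)G$. Since $\dim H<d$, there is a unit vector $a$ with $(I-P)Ga=0$. The conditional law of $Ga$ is $\mathcal N(0,P)$. Thus $\mathbf P(G^\top BG\not\succeq0)\ge\varepsilon$, and Lemma 2.3 completes the proof. ∎

The proposition has a consequence outside DRO. The case $h=1$ is closely related to Scheiderer's theorem [19]. Larger values of $h$ allow singular boundaries.

**Corollary 3.2.** *Let $L(\cdot)$ be an affine map into the symmetric $n\times n$ matrices. If $\mathcal C=\{x:L(x)\succeq0\}$ is compact and $\dim\ker L(x)\le h<n$ on $\mathcal C$, then $\mathcal C$ has a description of order $h+1$.*

*Proof.* By compactness, $L(\mathcal C)$ lies in a set $\mathcal L$ as in Proposition 3.1 with $d=h+1$. Choose a family $\mathcal G$ that satisfies its conclusion, and let $\mathcal T$ be the cone of matrices that pass $\mathcal G$. The dual cone $\mathcal T^*$ contains $L(\mathcal C)$ and consists of positive semidefinite matrices. Therefore $\mathcal C=\{x:L(x)\in\mathcal T^*\}$. Taking dual cones and affine preimages does not increase the order [18, Proposition 1.7 and Lemma 1.4]. ∎

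We now return to DRO. Write $\lambda_i(C)$ for the $i$th largest eigenvalue of $C$.

**Theorem 3.3.** *Suppose that $|\xi|\le R$ on $\mathcal S$, and let $\nu\le r<m$. Then*

$$\delta:=1-\max_{F\in\mathcal D}\lambda_{r+1}(C_F)>0.$$

*For $\beta\in(0,1)$, a family of*

$$N\ge\exp\big(c(1+R)^6/\delta\big)\big(m^2\log(r+2)+\log(1/\beta)\big)$$

*independent $(m+1)\times(r+1)$ Gaussian matrices is exact with probability at least $1-\beta$.*

*Proof.* Since $\mathcal S$ is compact, $\mathcal D$ is weakly compact and $C_F$ depends continuously on $F$. The maximum is therefore attained, and it is less than one because $r\ge\nu$.

For $F\in\mathcal D$ and $\xi\in\mathcal S$, put

$$L_{F,\xi}=(1;\xi)(1;\xi)^\top+\operatorname{diag}(0,I-C_F)=A_\xi\operatorname{diag}(1,I-C_F)A_\xi^\top,\qquad A_\xi=\begin{bmatrix}1&0\\ \xi&I\end{bmatrix}.$$

We have $\|A_\xi^{-1}\|\le1+R$. By the min–max principle, $L_{F,\xi}$ has at most $r$ eigenvalues below $\delta/(1+R)^2$. Moreover, $\|C_F\|_{\mathrm F}\le\operatorname{tr}C_F\le R^2$, so

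$$\|L_{F,\xi}-I\|_{\mathrm F}\le\sqrt2R+2R^2\le2(1+R)^2.$$

Apply Proposition 3.1 with these bounds and $d=r+1$. With probability at least $1-\beta$, every matrix that passes $\mathcal G$ has nonnegative inner product with every $L_{F,\xi}$. For any cost and any feasible point of (2.3), inequality (2.4) then gives

$$f(x,\xi)\le s+q^\top\xi+\xi^\top Q\xi+Q\bullet(I-C_F)\qquad\forall\xi\in\mathcal S.$$

Taking expectations under $F$ yields $\mathbf E_Ff(x,\xi)\le s+\operatorname{tr}Q$. Hence $\Phi\le\Phi_{\mathcal G}$. ∎

If $\nu=m$, the single matrix $G_1=I$ is exact. Every bounded support therefore admits an exact finite family of dimension $\nu$.

### 3.2. Lower bound

We use the following semialgebraic form of the factorization theorem of Gouveia, Parrilo, and Thomas [13].

**Lemma 3.4** (Scheiderer [18, Corollary 1.9, Theorem 2.10, Remark 2.12]). *Let the convex set $\mathcal C$ have a description of order $d$. Then so does the cone of affine functions that are nonnegative on $\mathcal C$. If $\mathcal C$ is closed, there are finitely many semialgebraic maps $\alpha_j:\mathcal C\to\mathbb R^d$ such that each of these affine functions equals $\sum_j\alpha_j^\top B_j\alpha_j$ on $\mathcal C$ for some constant matrices $B_j\succeq0$.*

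Our argument differentiates this factorization along a family of distributions with the same mean and covariance.

**Theorem 3.5.** *If $K\ge(m+1)(m+2)/2$, every formulation of $W_K$ has order at least $\nu^\circ+1$. The support need not be bounded.*

*Proof.* Let $\Pi$ be a formulation of order $d$, and put $h=\nu^\circ$. We may assume $h\ge1$. Consider the closed convex set

$$\mathcal M=\{(p,Z)\in\mathbb R^K\times\mathbb R^{m\times K}:\ a^\top p+Y\bullet Z\le W_K(a,Y)\ \ \forall(a,Y)\}.$$

It is an affine section of the cone of affine functions that are nonnegative on $\Pi$. It therefore has a description of order $d$, and Lemma 3.4 provides maps $\alpha_j:\mathcal M\to\mathbb R^d$.

If $\mathcal D$ contains the distribution with atoms $\xi_k$ and probabilities $p_k$, then $(p,[p_1\xi_1,\dots,p_K\xi_K])\in\mathcal M$. Moreover, for all $\theta\in\mathbb R^m$ and $t\in\mathbb R^K$,

$$\ell_{\theta,t}(p,Z):=|\theta|^2-2\theta^\top Zt+\sum_kp_kt_k^2\ge0\quad\text{on }\mathcal M.\tag{3.1}$$

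Indeed, $\max_k\{2t_k\theta^\top\xi-t_k^2\}\le(\theta^\top\xi)^2$, and the right side has expectation at most $|\theta|^2$ under every $F\in\mathcal D$.

Choose $F\in\mathcal D$ that is concentrated on $\operatorname{int}\mathcal S$ and has saturation $h$. By Tchakaloff's theorem [3], a distribution on at most $(m+1)(m+2)/2$ points of $\operatorname{int}\mathcal S$ has the same first two moments. Repeating atoms if necessary, we may assume that $F$ has atoms $\xi_1,\dots,\xi_K\in\operatorname{int}\mathcal S$ with probabilities $p_k>0$. Put

$$\rho=(\sqrt{p_k})_{k=1}^K,\qquad D=\operatorname{diag}(\rho),\qquad V=[\rho_1\xi_1,\dots,\rho_K\xi_K].$$

Then $V\rho=0$ and $VV^\top=C_F$.

Let $O$ range over the rotations of $\mathbb R^K$ that fix $\rho$. The columns of $VOD^{-1}$, with probabilities $p_k$, have mean zero and covariance $C_F$. For $O$ near the identity they lie in $\operatorname{int}\mathcal S$, so $(p,VOD)\in\mathcal M$.

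The maps $\widehat\alpha_j(O)=\alpha_j(p,VOD)$ are semialgebraic, and hence continuously differentiable on a dense open subset of this neighborhood [6]. After removing the boundaries of their zero sets, we can choose a point $O_0$ near which each map is continuously differentiable and either nowhere zero or identically zero. Replacing $V$ by $VO_0$, we may take $O_0=I$.

Let $H=V^\top\ker(I-C_F)$. The map $V^\top$ is an isometry on this kernel, so $\dim H=h$. Also $H\perp\rho$. Since $h\le m\le K-2$, there is a unit vector $e$ orthogonal to both $H$ and $\rho$. For $\omega\in H$, define

$$O_s=\exp\big(s(e\omega^\top-\omega e^\top)\big),\qquad J_j\omega=\frac{d}{ds}\widehat\alpha_j(O_s)\Big|_{s=0}.$$

Each $J_j:H\to\mathbb R^d$ is linear. The subspace

$$E_j=\{J_j^\top b:\ b\perp\widehat\alpha_j(I)\}\subseteq H$$

has dimension at most $d-1$. This is immediate if $\widehat\alpha_j(I)\ne0$, and otherwise $J_j=0$ by the choice of $O_0$.

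We claim that these subspaces cover $H$. Take $0\ne\eta=V^\top\theta$ with $\theta\in\ker(I-C_F)$, and set $t=D^{-1}\eta$. By (3.1) and Lemma 3.4, there are matrices $B_j\succeq0$ such that, for $O$ near $I$,

$$\sum_j|B_j^{1/2}\widehat\alpha_j(O)|^2=\ell_{\theta,t}(p,VOD)=2|\eta|^2-2\eta^\top O\eta=|O\eta-\eta|^2.$$

At $O=I$, this gives $B_j^{1/2}\widehat\alpha_j(I)=0$ for every $j$. Substituting $O=O_s$, dividing by $s^2$, and letting $s\to0$, we obtain

$$\sum_j|B_j^{1/2}J_j\omega|^2=(\eta^\top\omega)^2\qquad\forall\omega\in H.$$

Thus some row $b^\top$ of some $B_j^{1/2}$ satisfies $J_j^\top b\ne0$. The same identity shows that $J_j^\top b$ is orthogonal to $H\cap\eta^\perp$, so it is a nonzero multiple of $\eta$. Since $b\perp\widehat\alpha_j(I)$, we conclude that $\eta\in E_j$.

A real vector space is not a finite union of proper subspaces. Hence $h\le d-1$. ∎

**Corollary 3.6.** *Let $\mathcal S$ be a polytope, and let $r^*$ be the least $r$ for which an exact finite family exists. Then*

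$$\nu^\circ+1\le d^*\le r^*+1\le\nu+1.$$

*If the support and mean are fixed and $\Sigma$ is replaced by $\gamma\Sigma$, all four quantities coincide for all but at most $m$ values of $\gamma>0$.*

*Proof.* The support constraints are polyhedral, so an exact family of dimension $r$ gives formulations of order $r+1$. The inequalities now follow from Theorems 3.3 and 3.5.

Scaling $\Sigma$ replaces the standardized support by $t\mathcal S$, where $t=\gamma^{-1/2}$. For $t'<t$ we have $t'\mathcal S\subseteq\operatorname{int}(t\mathcal S)$, and therefore

$$\nu(t'\mathcal S)\le\nu^\circ(t\mathcal S)\le\nu(t\mathcal S).$$

If the last inequality is strict, $t$ is the smallest dilation at which $\nu$ takes a particular value in $\{1,\dots,m\}$. There are at most $m$ such dilations. ∎

*Remark 2.* Exceptional scalings do occur. If $m=1$, $\mathcal S=[-1,1]$, and $\Sigma=1$, then $\nu=1$. However, the worst case always places equal mass at $\pm1$, so $W_K$ is polyhedral and $d^*=1$.

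## 4. Examples

In this section we return to the original coordinates.

### 4.1. Euclidean balls

PCA keeps the largest eigenvalues of $\Sigma$. For a spherical support, the size of an exact formulation is governed by the smallest ones.

**Proposition 4.1.** *Let $\mathcal S=\{\xi:|\xi-\mu|\le R\}$. Let $t_j$ be the sum of the $j$ smallest eigenvalues of $\Sigma$, and put $t_{m+1}=\infty$. If $t_j<R^2<t_{j+1}$ for some $1\le j\le m$, then $d^*=j+1$.*

*Proof.* The standardized support is $\{\xi:\xi^\top\Lambda\xi\le R^2\}$. If $F$ has saturation $h$, then $C_F$ dominates an orthogonal projection of rank $h$. Ky Fan's principle gives $R^2\ge\Lambda\bullet C_F\ge t_h$, so $\nu\le j$.

Conversely, put independent symmetric signs in the last $j$ standardized coordinates and zeros in the others. This distribution has saturation $j$ and satisfies $\xi^\top\Lambda\xi=t_j<R^2$. Hence $\nu^\circ=\nu=j$. The support constraints have order $2\le j+1$, so Theorems 3.3 and 3.5 give the result, with (2.2) supplying the upper bound when $j=m$. ∎

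Suppose that $\Sigma=\sigma^2I$ and that $\kappa=R^2/\sigma^2\in(1,m)$ is not an integer. Then $d^*=\lceil\kappa\rceil$. Since $\operatorname{tr}C_F\le\kappa$, Theorem 3.3 applies with $r=\lfloor\kappa\rfloor$ and $\delta\ge1-\kappa/\lceil\kappa\rceil$. For fixed $\kappa$, the optimal size is thus attained with $O(Km^2)$ LMIs. In particular, for fixed $\kappa\in(1,2)$, the worst-case expectation has an exact second-order cone formulation with $O(Km^2)$ cones.

### 4.2. Budgeted supports and boxes

Let $\mu=0$, $\Sigma=\sigma^2I$, and

$$\mathcal S=\{\xi:\|\xi\|_\infty\le1,\ \|\xi\|_1\le b\},$$

where $b$ is a positive integer. Suppose that $\kappa=b/\sigma^2>1$ is not an integer and that $m>bj$, where $j=\lfloor\kappa\rfloor$. Since $|\xi|^2\le b$ on $\mathcal S$, we have $\nu\le j$.

Take the indicator vectors $v_1,\dots,v_j$ of disjoint sets of $b$ coordinates. The uniform distribution on the points $\pm\sqrt{j/\kappa}\,v_i$ is supported in $\operatorname{int}\mathcal S$ and has saturation $j$. Therefore $d^*=\lceil b/\sigma^2\rceil$. For fixed $\kappa$, this size is again attained with $O(Km^2)$ LMIs.

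At the other extreme, suppose that some distribution on $\operatorname{int}\mathcal S$ has mean $\mu$ and covariance exactly $\Sigma$. This holds, for example, when $\Sigma$ is diagonal and $\mathcal S$ is a box centered at $\mu$ whose half-widths exceed the standard deviations. Then $\nu^\circ=m$, and LMIs of size $m+1$ are unavoidable when $K$ is large. Statements 1 and 3 of Theorem 2.4 still apply to these supports.

## 5. Conclusions and future work

For bounded supports and piecewise linear convex costs, finitely many affine subspaces of dimension $\nu$ remove the error of the PCA approximation. They can be drawn at random before the cost is known. For polytopes, apart from finitely many scalings of the covariance bound, the resulting LMI size $\nu+1$ is optimal among all semidefinite formulations. A dimension of about twice the squared Mahalanobis radius suffices with a nearly quadratic number of subspaces and an absolute constant.

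Several questions remain. We have not determined the optimal size at the exceptional scalings or for general unbounded supports. We also do not know whether the exponential factor in Theorem 3.3 is necessary. For computation, the main question is whether structured families can remain exact while involving far fewer than $m^2$ entries of $Q$.
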